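# A One-step Stability Proof for Sequence-based Anytime Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the stochastic stability conditions of Quevedo and Gupta for sequence-based anytime control. The setting is theirs: a disturbance-free nonlinear plant, with a Lyapunov function that contracts under feedback and grows at a bounded rate under zero input. We multiply this function by an explicit weight that depends on how many inputs remain from the latest calculation. Under their conditions, the product contracts in expectation at every time step. The argument applies to independent and identically distributed processor availability, and to availability governed by a finite Markov chain. It covers both the algorithm that discards old inputs and the one that retains them, provided the latter obtains all its inputs from one feedback law.

## I. Introduction

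A controller that shares a processor with other tasks may be unable to calculate an input at some time steps, and have time to spare at others. Anytime control algorithms are designed for this situation; early examples are due to Bhattacharya and Balas [1] and Greco et al. [2]. For nonlinear plants, Quevedo and Gupta [3] proposed using the spare time to fill a buffer with future inputs. Their main result [3, Theorem 2] is a closed-form sufficient condition for stochastic stability under independent and identically distributed (i.i.d.) processor availability. They extended it to a second buffering rule [3, Theorem 3] and to a Markovian processor model [3, Theorem 5].

Existing analyses of such loops follow two routes. The first samples the loop at random times. In [3], these are the times at which the processor is available. One identifies a sampled Markov process, averages over the gaps between samples, applies a stochastic Lyapunov theorem, and estimates the trajectory inside the gaps separately. Quevedo, Ma and Gupta [4] sample when the buffer is empty, which calls for the distribution of a first return time. Related arguments treat event-triggered control [5] and fading channels [6]. The second route, which is the closest to ours, is due to Dang, Ling and Quevedo [7]. For i.i.d. availability, they view the buffer content as the mode of a Markov jump system and seek positive mode weights that solve a system of linear equations. The weights exist if a certain matrix is Schur stable. A lemma on block matrices then turns this requirement into a scalar inequality involving a matrix inverse.

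In this note, we prove the three theorems of [3] by writing down suitable weights and conditioning on a single time step. The key observation is that the weights need only balance the steps at which the processor is *unavailable*, when the buffer simply counts down. The other steps contribute a term that does not depend on the buffer content, and this term is precisely the one in the stability condition of [3]. No random times, return time distributions or spectral tests are needed, and both buffering rules are handled together. In the i.i.d. case, the quantity that [3] requires to be less than one also turns out to bound the decay factor per time step.

Mode-dependent Lyapunov functions are standard for jump systems [8], and their use for anytime control is due to [7]. Building a one-step Lyapunov function from expectations up to a random time is also a familiar device [9]. Our contribution is the particular choice of weights and the direct verification that it allows. The proofs do not rely on any of the cited results.

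Sections II and III describe the plant and the algorithms, and Section IV states the stochastic assumptions. The main theorem is proved in Section V, and its Markovian version in Section VI. Section VII gives two examples, and Section VIII concludes.

*Notation:* We write $\mathbb N_0=\{0,1,\dots\}$ and use $|\cdot|$ for the Euclidean norm. The class $\mathscr K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. Entry $\varsigma$ of a vector $v$ is $v(\varsigma)$, and inequalities between vectors or matrices are entrywise. Zeroth powers equal $1$ or the identity matrix $I$. All maps are taken to be measurable.

## II. Problem Formulation

As in the stability analysis of [3], the plant is free of disturbances:

$$x(k+1)=f(x(k),u(k)),\qquad k\in\mathbb N_0. \tag{1}$$

Here $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^p$, $f(0,0)=0$, and $x(0)$ may be random.

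**Assumption 1.** For some $V\colon\mathbb R^n\to[0,\infty)$, $\kappa\colon\mathbb R^n\to\mathbb R^p$, $\varphi_1,\varphi_2\in\mathscr K_\infty$ and $\rho\in[0,1)$, every $x\in\mathbb R^n$ satisfies

$$\varphi_1(|x|)\le V(x)\le\varphi_2(|x|),\qquad V(f(x,\kappa(x)))\le\rho V(x). \tag{2}$$

## III. Anytime Control with Buffered Sequences

### A. Algorithm Descriptions

At time $k$, the processor is able to calculate $N(k)\in\{0,1,\dots,\Lambda\}$ tentative inputs $u_1(k),\dots,u_{N(k)}(k)$. They are chosen so that $V$ contracts along the predicted trajectory:

$$\chi_1=x(k),\qquad \chi_{j+1}=f(\chi_j,u_j(k)),\qquad V(\chi_{j+1})\le\rho V(\chi_j). \tag{3}$$

The controller keeps a buffer $b(k)$ with $\Lambda$ entries in $\mathbb R^p$, starting from $b(-1)=0$. To form $b(k)$, it first shifts $b(k-1)$ by dropping the first entry and appending a zero. If $N(k)=0$, nothing else happens. If $N(k)\ge1$, the first $N(k)$ entries are overwritten by the tentative inputs, and then:

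- Algorithm A$_1$ sets the remaining entries to zero;
- Algorithm A$_2$ leaves the remaining entries as they are.

In both cases, $u(k)$ is the first entry of $b(k)$.

In [3], $u_j(k)$ is found from $\chi_j$ and $V(\chi_j)$. Any function of $\chi_j$ that always achieves (3) can serve as $\kappa$ in Assumption 1. For A$_2$, we therefore take

$$u_j(k)=\kappa(\chi_j). \tag{4}$$

This ensures that retained inputs still contract $V$, a property on which the proof of [3, Theorem 3] also rests. Example 2 shows that (3) alone would not suffice for A$_2$. For A$_1$, we allow any choice that satisfies (3) and is a function of the data available at time $k$.

### B. Basic Properties

Let $r(k)$ count the inputs of the latest sequence that are still unused just before the calculation at time $k$. Thus $r(0)=0$ and

$$r(k+1)=\begin{cases}N(k)-1,&\text{if }N(k)\ge1,\\ \max\{r(k)-1,0\},&\text{if }N(k)=0.\end{cases} \tag{5}$$

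We use the same counter for both algorithms, so older inputs retained by A$_2$ are not counted.

**Lemma 1.** *Let Assumption 1 hold, and use A$_1$, or A$_2$ with (4). If $N(k)\ge1$ or $r(k)\ge1$, then $V(x(k+1))\le\rho V(x(k))$. Otherwise, $u(k)=0$ with A$_1$, and $u(k)\in\{0,\kappa(x(k))\}$ with A$_2$.*

*Proof:* In the first case, (5) shows that there is a latest time $t\le k$ with $N(t)\ge1$, and that $k-t<N(t)$. The inputs applied at times $t,\dots,k$ are then $u_1(t),\dots,u_{k-t+1}(t)$. Hence the plant follows the prediction made at time $t$, and (3) applies.

In the remaining case, the buffer of A$_1$ contains only zeros. For A$_2$, put $F(x)\triangleq f(x,\kappa(x))$. By induction, at every time $k$ there is some $\lambda\ge0$ such that

$$b(k)=\big(\kappa(x(k)),\,\kappa(F(x(k))),\,\dots,\,\kappa(F^{\lambda-1}(x(k))),\,0,\dots,0\big). \tag{6}$$

Indeed, the zero buffer has this form for any state. If $\lambda\ge1$, then $x(k+1)=F(x(k))$, so the shifted buffer has this form for $x(k+1)$. Overwriting initial entries according to (4) preserves the form. The first entry of (6) is $0$ or $\kappa(x(k))$. ∎

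## IV. Stochastic Stability and Assumptions

We adopt the stability notion and the hypotheses of [3].

**Definition 1.** The closed loop is *stochastically stable* if there is $\varphi\in\mathscr K_\infty$ with $\sum_{k=0}^\infty\mathbf E\{\varphi(|x(k)|)\}<\infty$.

**Assumption 2.** The variables $N(k)$ are i.i.d. and independent of $x(0)$, with $\mathbf{Pr}\{N(k)=l\}=p_l$ and $p_0<1$.

Independence from $x(0)$ is implicit in [3].

**Assumption 3.** We have $\mathbf E\{\varphi_2(|x(0)|)\}<\infty$ and, for some $\alpha\ge1$ with $p_0\alpha<1$,

$$V(f(x,0))\le\alpha V(x),\qquad\forall x\in\mathbb R^n. \tag{7}$$

By (2), $\mathbf E\{V(x(0))\}$ is then finite, and geometric decay of $\mathbf E\{V(x(k))\}$ implies stochastic stability with $\varphi=\varphi_1$.

## V. Stability with Algorithms A$_1$ and A$_2$

The following result contains Theorems 2 and 3 of [3].

**Theorem 1.** *Let Assumptions 1–3 hold, and use A$_1$, or A$_2$ with (4). Put*

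$$\sigma\triangleq\frac1{1-p_0\rho}\bigg(\rho(1-p_0\alpha)+\frac{\alpha-\rho}{1-p_0}\sum_{l=1}^\Lambda p_l(p_0\rho)^l\bigg). \tag{8}$$

*If*

$$\theta\triangleq p_0\alpha+(1-p_0)\sigma<1, \tag{9}$$

*then the closed loop is stochastically stable, and*

$$\mathbf E\{V(x(k))\}\le\frac{1-p_0\rho}{1-p_0\alpha}\,\theta^k\,\mathbf E\{V(x(0))\},\qquad\forall k\in\mathbb N_0. \tag{10}$$

*Proof:* Define $W(k)\triangleq\zeta_{r(k)}V(x(k))$, where

$$\zeta_r\triangleq\frac{1-p_0\alpha+p_0(\alpha-\rho)(p_0\rho)^r}{1-p_0\rho},\qquad r\in\mathbb N_0. \tag{11}$$

These weights lie between $(1-p_0\alpha)/(1-p_0\rho)>0$ and $\zeta_0=1$. They satisfy

$$p_0\alpha\,\zeta_0=\zeta_0-(1-p_0\alpha),\qquad p_0\rho\,\zeta_{r-1}=\zeta_r-(1-p_0\alpha)\quad(r\ge1), \tag{12}$$

and comparing (11) with (8) gives

$$\sum_{l=1}^\Lambda p_l\,\rho\,\zeta_{l-1}=(1-p_0)\sigma. \tag{13}$$

Write $r=r(k)$. By (5), (7), Lemma 1 and $\rho<\alpha$,

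$$W(k+1)\le V(x(k))\cdot\begin{cases}\rho\,\zeta_{l-1},&\text{if }N(k)=l\ge1,\\ \rho\,\zeta_{r-1},&\text{if }N(k)=0,\ r\ge1,\\ \alpha\,\zeta_0,&\text{if }N(k)=0,\ r=0.\end{cases} \tag{14}$$

The history $\mathcal F_k$ generated by $x(0),N(0),\dots,N(k-1)$ determines $x(k)$ and $r(k)$, and is independent of $N(k)$. We average (14) over $N(k)$, using (12) for $N(k)=0$ and (13) for the other values:

$$\begin{aligned}\mathbf E\{W(k+1)\,|\,\mathcal F_k\}&\le\big(\zeta_r-(1-p_0\alpha)+(1-p_0)\sigma\big)V(x(k))\\&=W(k)-(1-\theta)V(x(k)).\end{aligned} \tag{15}$$

Since $V(x(k))\ge W(k)$ and $\theta<1$, the right side is at most $\theta W(k)$. Hence $\mathbf E\{W(k)\}\le\theta^k\,\mathbf E\{V(x(0))\}$, and the lower bound on the weights gives (10). ∎

For $\Lambda=1$, we have $r(k)\equiv0$, $W(k)=V(x(k))$ and $\sigma=\rho$. The proof then becomes the one-step argument used in [3, Theorem 1] for the controller without a buffer.

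**Remark 1.** The weights need not be guessed: with $\zeta_0=1$, they are the solution of the recursion (12). They are related to the gains $\Omega_l$ between successive calculations in [3, Lemma 2] by $\rho\zeta_{l-1}=(1-p_0\alpha)\Omega_l$. Placing these gains inside the Lyapunov function is what removes the need to sample at random times. □

**Remark 2.** Suppose that Assumptions 1–3 hold, that A$_1$ is used, and that the inequalities in (3) and (7) are equalities. Then (14) and (15) are equalities, whatever the value of $\theta$. If $\theta\ge1$, it follows that $\mathbf E\{V(x(k))\}\ge\mathbf E\{W(k)\}\ge\mathbf E\{V(x(0))\}$ for all $k$. For such plants, (9) is therefore also necessary for $\mathbf E\{V(x(k))\}\to0$, unless $x(0)=0$ almost surely. □

## VI. Markovian Processor State Model

We now let the availability depend on a processor state $g(k)\in\{1,\dots,G\}$. From here on, the history $\mathcal F_k$ also includes $g(0),\dots,g(k)$.

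**Assumption 4.** There are a stochastic matrix $Q=[q_{ij}]$ and probability distributions $(p_{0|\varsigma},\dots,p_{\Lambda|\varsigma})$, $\varsigma\in\{1,\dots,G\}$, such that

$$\mathbf{Pr}\{N(k)=l,\ g(k+1)=j\,|\,\mathcal F_k\}=p_{l|g(k)}\,q_{g(k)j}. \tag{16}$$

This is the hidden Markov model of [3, Section VII], with the conditional independence used there written out. We do not need the chain to be irreducible or aperiodic.

Let $\bar q_\varsigma$ denote row $\varsigma$ of $Q$, and put

$$\bar Q\triangleq\mathrm{diag}(p_{0|1},\dots,p_{0|G})\,Q,\qquad \bar p\triangleq\big[1-p_{0|1}\ \cdots\ 1-p_{0|G}\big]^T,\qquad \hat p_0\triangleq\max_\varsigma p_{0|\varsigma}.$$

The row sums of $\bar Q$ are at most $\hat p_0$. If $\rho<1\le\alpha$ and $\hat p_0\alpha<1$, then $\bar p>0$, and

$$A\triangleq(I-\rho\bar Q)^{-1}=\sum_{i\ge0}(\rho\bar Q)^i,\qquad B\triangleq(I-\alpha\bar Q)^{-1}=\sum_{i\ge0}(\alpha\bar Q)^i$$

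are well defined. They satisfy $A,B\ge I$ and commute with each other and with $\bar Q$.

The next result contains Theorem 5 of [3]. It also covers A$_2$, for which the extension is mentioned in [3] without proof.

**Theorem 2.** *Let Assumptions 1 and 4 hold, together with Assumption 3 with $\hat p_0$ in place of $p_0$. Use A$_1$, or A$_2$ with (4). If*

$$\Upsilon_\varsigma\triangleq\bar q_\varsigma A\bigg(\rho I+\frac{\alpha-\rho}{1-p_{0|\varsigma}}\,B\sum_{l=1}^\Lambda p_{l|\varsigma}(\rho\bar Q)^l\bigg)\bar p<1 \tag{17}$$

*for every $\varsigma\in\{1,\dots,G\}$, then $\mathbf E\{V(x(k))\}$ decays geometrically, and the closed loop is stochastically stable.*

*Proof:* Define $W(k)\triangleq\zeta_{r(k)}(g(k))\,V(x(k))$, where the weights are now the vectors

$$\zeta_r\triangleq A\big(I+(\alpha-\rho)B\bar Q(\rho\bar Q)^r\big)\bar p\ \ge\ \bar p>0. \tag{18}$$

Since $B-A=(\alpha-\rho)AB\bar Q$, we have $\zeta_0=B\bar p$. It follows that

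$$\alpha\bar Q\zeta_0=\zeta_0-\bar p,\qquad \rho\bar Q\zeta_{r-1}=\zeta_r-\bar p\quad(r\ge1), \tag{19}$$

and comparing (18) with (17) gives

$$\sum_{l=1}^\Lambda p_{l|\varsigma}\,\rho\,\bar q_\varsigma\zeta_{l-1}=\bar p(\varsigma)\Upsilon_\varsigma. \tag{20}$$

Write $r=r(k)$ and $\varsigma=g(k)$. The bound (14) holds with each weight evaluated at entry $g(k+1)$. We average it according to (16). Since $p_{0|\varsigma}\bar q_\varsigma$ is row $\varsigma$ of $\bar Q$, (19) and (20) yield

$$\begin{aligned}\mathbf E\{W(k+1)\,|\,\mathcal F_k\}&\le\big(\zeta_r(\varsigma)-\bar p(\varsigma)+\bar p(\varsigma)\Upsilon_\varsigma\big)V(x(k))\\&\le W(k)-\varepsilon V(x(k)),\end{aligned} \tag{21}$$

where $\varepsilon\triangleq\min_j\bar p(j)(1-\Upsilon_j)>0$. Let $c\ge\varepsilon$ be the largest entry of $\zeta_0,\dots,\zeta_{\Lambda-1}$. The right side of (21) is at most $(1-\varepsilon/c)W(k)$, so

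$$(1-\hat p_0)\,\mathbf E\{V(x(k))\}\le\mathbf E\{W(k)\}\le c\,(1-\varepsilon/c)^k\,\mathbf E\{V(x(0))\}.\qquad∎$$

**Remark 3.** The hypothesis $\hat p_0\alpha<1$, taken from [3], excludes processor states with $p_{0|\varsigma}=1$, such as the one in [4, Section VI]. It can be weakened to the requirement that $\alpha\bar Q$ have spectral radius less than one, with (17) imposed only where $p_{0|\varsigma}<1$.

To see this, note that the series for $A$ and $B$ still converge. Add a constant $\eta>0$ to each entry of $\bar p$ in (18) and (19). The weights are then positive, and the coefficient of $-V(x(k))$ in state $\varsigma$ becomes

$$1-p_{0|\varsigma}+\eta-\sum_{l=1}^\Lambda p_{l|\varsigma}\,\rho\,\bar q_\varsigma\zeta_{l-1}.$$

This equals $\eta$ if $p_{0|\varsigma}=1$. Otherwise it tends to $(1-p_{0|\varsigma})(1-\Upsilon_\varsigma)>0$ as $\eta\to0$. For small $\eta$, the final bound in (21) thus holds with some $\varepsilon>0$, and geometric decay follows as before. □

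## VII. Examples

The first example shows the weights in a small case.

**Example 1.** Let $\Lambda=2$, $p_0=p_2=1/2$, $\rho=0.5$ and $\alpha=1.6$. Then $p_0\alpha+(1-p_0)\rho=1.05$, so $V$ itself may grow in expectation when the buffer is empty. The weights (11) are $\zeta_0=1$ and $\zeta_1=0.45$, and $\theta=0.9125$. Averaging the factors in (14) gives

$$0.8+0.1125=\zeta_0-0.0875\quad(r=0),\qquad 0.25+0.1125=\zeta_1-0.0875\quad(r=1).$$

The margin is $1-\theta$ in both buffer states, as (15) asserts. □

The second example explains why (4) is part of the description of A$_2$.

**Example 2.** Take a scalar plant with $x(0)=1$, $V(x)=|x|$ and

$$f(x,u)=\begin{cases}x+u,&\text{if }u\in\{0,-x/2,-3x/2\},\\ Mx,&\text{otherwise,}\end{cases}$$

where $M>8^{27}$. Let $\Lambda=3$ and $p_0=p_1=p_3=1/3$. Assumptions 1–3 hold with $\rho=1/2$ and $\alpha=1$. Since $\zeta_r\le1$, (13) gives $\theta\le2/3$.

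Suppose that A$_2$ is run with $u_1(k)=-\chi_1/2$ and $u_j(k)=-3\chi_j/2$ for $j\ge2$. This choice satisfies (3), but not (4). If $x(k)=z\ne0$ and $(N(k),N(k+1),N(k+2))=(3,1,0)$, then the retained input $3z/8$ is applied at the state $z/4$, so $x(k+3)=Mz/4$.

Every block of three steps multiplies $|x|$ by at least $1/8$. By the strong law of large numbers, the pattern $(3,1,0)$ has limiting frequency $1/27$ among consecutive disjoint blocks. Since $M^{1/27}>8$, we get $|x(3i)|\to\infty$ almost surely, and the loop is not stochastically stable. □

## VIII. Conclusions

The stability conditions of [3] follow from a one-step inequality, once the Lyapunov function is weighted by an explicit function of the number of unused inputs. The same calculation serves both algorithms and both processor models, and it gives geometric decay of the expected Lyapunov function. Like the original analysis, it assumes global bounds and a disturbance-free plant. With disturbances, buffered inputs no longer match the true state, and Lemma 1 would have to account for the prediction error.
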